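\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\x}{\mathbf x}
\newcommand{\bl}{\mathbf l}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Optimal Distribution-Free Generalization Guarantees for Sparse Kernel Approximation with Hashed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse features make kernel methods fast, but features fixed in advance may be badly placed for the data. For the Laplace kernel and related kernels on $[0,1]^D$, Ding, Tuo and Shahrampour bound the excess risk of $M$ entropic optimal features (EOF), trained on $N$ samples with a bounded input density, by $\cO_p(N^{-1/2})+CM^{-2}\log^{4D-4}M$. We hash a longer list of these features into $M$ coordinates, sending each feature to three random positions. The resulting map is sparse and independent of the data. For \emph{every} input distribution its excess risk is
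\[
\cO_p\big(N^{-2/3}\log^{2(D-1)/3}N+M^{-2}\log^{2D-2}M\big).
\]
Both terms are optimal, including the logarithms. Thus $M\asymp N^{1/3}\log^{2(D-1)/3}N$ features are necessary and sufficient for the minimax rate, whereas unhashed EOF and random Fourier features need $N^{2/3-o(1)}$ in the worst case. Under a bounded density, we prove the same sharp bound for unhashed EOF. The bounds cover the squared and logistic losses and extend to product Mat\'ern kernels of any half-integer smoothness.
\end{abstract}

\section{Introduction}
A kernel method becomes a linear method once the kernel is replaced by an inner product of $M$ explicit features. The cost of training then depends on $M$, on the number of features that are nonzero at a data point, and on the work needed to choose the features. Ideally, the features are sparse, are chosen without looking at the data, and are as few as the statistical problem permits.

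Existing constructions meet some of these goals. Random Fourier features \cite{RR07} need no data, but they are dense and many of them are required. Leverage-score sampling \cite{Bach17,RudiR17} reduces their number by using the input distribution. Ding, Tuo and Shahrampour \cite{DTS} introduced entropic optimal features (EOF), which are sparse and deterministic. For first-order product kernels, such as the Laplace kernel, and inputs with a bounded density, their main theorem states that the regularized empirical risk minimizer satisfies
\begin{equation}\label{eq:old}
R(\hat f)-\inf_{f\in\cH_k}R(f)\le \cO_p(N^{-1/2})+CM^{-2}\log^{4D-4}M .
\end{equation}
We determine the best possible form of this bound, and we attain it with no assumption on the input distribution.

\subsection{Our Contributions}
We work with product kernels of integer order $r\ge1$; the setting of \cite{DTS} is $r=1$. Put
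\[
\rho_N=\Big(\frac{\log^{D-1}N}{N}\Big)^{\frac{2r}{2r+1}},\qquad
\epsilon_M=\Big(\frac{\log^{D-1}M}{M}\Big)^{2r}.
\]
We construct \emph{hashed EOF}, a data-independent random feature map with $\cO(\log^DM)$ nonzero entries per point, the same order as EOF. Our main result, Theorem \ref{thm:main}, shows that its excess risk is $\cO_p(\rho_N+\epsilon_M)$ for every input distribution, with constants that do not depend on that distribution. The key step is an approximation theorem for hashing with only three copies of each feature (Theorem \ref{thm:hash}).

Three further results complete the picture. Under a bounded density, the estimator of \cite{DTS} satisfies the same bound after its tuning parameter is changed (Theorem \ref{thm:eof}). No method whose features are chosen without the outputs can improve either term (Theorem \ref{thm:lower}). Finally, neither unhashed EOF nor random Fourier features can replace hashed EOF in the main theorem (Proposition \ref{prop:fail}). Section \ref{sec:lit} discusses earlier work and identifies the ingredients that we borrow.

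\section{Preliminaries on Learning with Features}
Let $k$ be a kernel on $[0,1]^D$ with reproducing kernel Hilbert space (RKHS) $\cH_k$ and norm $\|\cdot\|_k$. We observe independent copies $(\x_i,y_i)$, $i\le N$, of a pair $(\x,y)\in[0,1]^D\times\mathcal Y$. The law of $\x$ is $\mu$. For a loss $L$, the risk of $f$ is $R(f)=\E L(y,f(\x))$. Given a feature map $z:[0,1]^D\to\R^M$ and $\lambda>0$, the estimator is
\begin{equation}\label{eq:est}
\hat f=\hat a^\T z,\qquad
\hat a=\operatorname*{argmin}_{a\in\R^M}\ \frac1N\sum_{i=1}^NL\big(y_i,a^\T z(\x_i)\big)+\lambda|a|^2 .
\end{equation}
Here $|a|$ is the Euclidean norm. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Throughout, $N,M\ge3$. Positive constants $c,C$ may change from line to line. They may depend on the kernel (hence on $r$ and $D$), on the loss, and on the bound $B$ in Assumption \ref{A1} below. They never depend on $N$, $M$ or $\lambda$, and they do not depend on $\mu$ unless we say so.

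\section{Hierarchical Kernel Features}
For an interval $I$, let $H^r(I)$ be the Sobolev space of order $r$. Let $H_0^r(I)$ be the subspace of functions whose derivatives of order less than $r$ vanish at both endpoints; we extend such functions by zero.

\begin{condition}\label{cond}
The kernel is $k(\x,\x')=\prod_{d=1}^Dk_1(x_d,x_d')$. The RKHS $\cH$ of $k_1$ satisfies $H_0^r(0,1)\subseteq\cH\subseteq H^r(0,1)$, its norm is equivalent to the Sobolev norm, and
\[
\langle f,g\rangle_\cH=\sum_{s=0}^r\int_0^1\alpha_sf^{(s)}g^{(s)}\,dx+\Gamma(f,g).
\]
Here $\alpha_s\in C^s[0,1]$, $\alpha_r>0$, and $\Gamma$ is a bilinear form in the values at $0$ and $1$ of the derivatives of order less than $r$.
\end{condition}

For $r=1$ this is the weak form of the Sturm--Liouville condition of \cite{DTS}, with the regularity of the coefficients made explicit. It covers all the examples there. For instance, the Laplace kernel $e^{-\omega\|\x-\x'\|_1}$ has
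\[
\|f\|_\cH^2=\frac1{2\omega}\int_0^1(f'^2+\omega^2f^2)\,dx+\frac{f(0)^2+f(1)^2}2 .
\]
Products of Mat\'ern kernels of smoothness $r-\frac12$ also qualify. On the line, the squared Mat\'ern norm is a multiple of $\sum_s\binom rs\omega^{2(r-s)}\int|f^{(s)}|^2$, and minimizing over extensions outside $[0,1]$ produces $\Gamma$.

Let $W_0$ be the orthogonal complement of $H_0^r(0,1)$ in $\cH$. For a dyadic interval $I$ with halves $I_-$ and $I_+$, let $W_I$ be the $\cH$-orthogonal complement of $H_0^r(I_-)\oplus H_0^r(I_+)$ in $H_0^r(I)$. Choose an orthonormal basis of each of these spaces. Basis functions of $W_0$ have \emph{level} $0$, and those of $W_I$ have level $l\ge1$ if $|I|=2^{1-l}$. Denote their $D$-fold tensor products by $\psi_j$. Let $J_\bl$ be the set of indices $j$ whose factors have levels $\bl=(l_1,\dots,l_D)$, and put
\[
|\bl|=l_1+\dots+l_D,\qquad S_n=\bigcup_{|\bl|\le n}J_\bl,\qquad
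\nu(t)=t^{-\frac1{2r}}\log^{D-1}(e+1/t).
\]

\begin{theorem}\label{thm:basis}
Under Condition \ref{cond}, the $\psi_j$ form an orthonormal basis of $\cH_k$, and:
\begin{enumerate}
\item $|J_\bl|\le C2^{|\bl|}$, and $|S_n|\asymp2^nn^{D-1}$ for $n\ge D$.
\item At each point, at most $(2r)^D$ of the functions $\psi_j$, $j\in J_\bl$, are nonzero. Each of them is bounded by $C2^{-(r-1/2)|\bl|}$.
\item For every probability measure $\mu$ on $[0,1]^D$ and every $t>0$,
\begin{equation}\label{eq:count}
\sum_j\min\big\{1,\|\psi_j\|_\mu^2/t\big\}\le C\nu(t).
\end{equation}
\end{enumerate}
\end{theorem}

All proofs are in the supplementary material. Part 2 gives
\begin{equation}\label{eq:kappa}
\kappa:=\sup_\x\sum_j|\psi_j(\x)|<\infty,\qquad
\sup_\x\sum_{j\notin S_n}\psi_j(\x)^2\le C2^{-(2r-1)n}n^{D-1}\quad(n\ge1).
\end{equation}
In particular, $\|f\|_\infty\le\kappa\|f\|_k$.

The \emph{EOF map} is $z=(\psi_1,\dots,\psi_M)^\T$, where the basis is listed in order of nondecreasing $|\bl|$. For $r=1$, the functions of positive level are the normalized features of \cite{DTS}. Since $|a|=\|a^\T z\|_k$ for this map, \eqref{eq:est} is their estimator. We have made one correction, which is to add level $0$. The features listed in \cite{DTS} all vanish on the boundary, so they span $\cH_k$ only when $W_0=\{0\}$.

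\section{Hashed Design}
Call $\psi_j$ \emph{heavy} if $\|\psi_j\|_\mu^2>t$. By \eqref{eq:count}, there are $\cO(\nu(t))$ heavy features whatever $\mu$ is. Which features are heavy does depend on $\mu$, and hashing lets us avoid finding them.

Let $M=3m$, rounding $M$ down if necessary. A \emph{hash vector} is a random vector
\[
\pi=3^{-1/2}(\sigma_1e_{u_1},\ \sigma_2e_{u_2},\ \sigma_3e_{u_3})\in\R^m\times\R^m\times\R^m,
\]
where $e_1,\dots,e_m$ is the standard basis, the $u_i$ are uniform on $\{1,\dots,m\}$, the $\sigma_i$ are uniform signs, and all six variables are independent. Thus
\begin{equation}\label{eq:iso}
|\pi|=1,\qquad \E\pi=0,\qquad \E\pi\pi^\T=I/M .
\end{equation}
The next theorem applies to any dictionary, with no orthogonality assumption.

\begin{theorem}\label{thm:hash}
Let $(g_j)_{j\in J}$ be a finite family in a real Hilbert space, and let $(\pi_j)_{j\in J}$ be independent hash vectors. Suppose that $t>0$ satisfies
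\[
\sum_{j\in J}\min\{1,\|g_j\|^2/t\}\le M/300 .
\]
Then there is an event $\cE$ of probability at least $1-6/M$ with the following property. For each $\beta\in\R^J$ there is a vector $b\in\R^M$, depending on the $\pi_j$, such that
\[
\E\big[|b|^2\mathbf 1_\cE\big]\le4|\beta|^2,\qquad
\E\Big[\Big\|\sum_{j\in J}(b^\T\pi_j-\beta_j)g_j\Big\|^2\mathbf 1_\cE\Big]\le4t|\beta|^2 .
\]
\end{theorem}

\subsection{Algorithm: Hashed Entropic Optimal Features}
Set $n=\lceil2\log_2M\rceil$ and draw independent hash vectors $\pi_j$, $j\in S_n$, independently of the data. The \emph{hashed EOF map} is
\begin{equation}\label{eq:hashed}
z(\x)=\sum_{j\in S_n}\psi_j(\x)\,\pi_j .
\end{equation}
By \eqref{eq:kappa} and \eqref{eq:iso}, we always have $|z(\x)|\le\kappa$, and $\E[z(\x)^\T z(\x')]$ is within $C\epsilon_M$ of $k(\x,\x')$. Algorithm \ref{alg} evaluates the map.

\begin{algorithm}
\caption{Hashed EOF}\label{alg}
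\begin{algorithmic}
\STATE {\bf Input:} point $\x$, hash vectors $(\pi_j)_{j\in S_n}$
\STATE $z\leftarrow0\in\R^M$
\FOR{each $\bl$ with $|\bl|\le n$}
\STATE From the binary digits of $\x$, find the indices $j\in J_\bl$ with $\psi_j(\x)\ne0$
\STATE For each such $j$, set $z\leftarrow z+\psi_j(\x)\pi_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Time Complexity in Regression:} The vector $z(\x)$ has at most $3(2r)^D\binom{n+D}D=\cO(\log^DM)$ nonzero entries. Drawing and storing the hash vectors costs $\cO(M^2\log^{D-1}M)$. Counting the evaluation of one $\psi_j$ as $\cO(1)$ operations, the normal equations for the squared loss can be formed and solved in $\cO(N\log^{2D}M+M^3)$ operations.

\section{Generalization Bound}
We make two assumptions. Neither restricts $\mu$.

\begin{assumption}\label{A1}
The infimum of $R$ over $\cH_k$ is attained at some $f_0$, and $\|f_0\|_k\le B$.
\end{assumption}

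\begin{assumption}\label{A2}
The function $L_y=L(y,\cdot)$ is twice differentiable. For each $U>0$ there are constants $c_U,C_U>0$ such that, for all $y\in\mathcal Y$ and $|u|\le U$,
\[
c_U\le L_y''(u)\le C_U,\qquad |L_y(u)|+|L_y'(u)|\le C_U .
\]
\end{assumption}

Assumption \ref{A1} is the first assumption of \cite{DTS}. Assumption \ref{A2} replaces their strong convexity by a local version, and it states the upper bounds that their proof draws from the boundedness of the outputs. It holds for the squared loss with bounded outputs and for the logistic loss with $y=\pm1$.

\begin{theorem}\label{thm:main}
Suppose that Condition \ref{cond} and Assumptions \ref{A1}--\ref{A2} hold. Let $z$ be the hashed EOF map and let $\lambda=\rho_N+\epsilon_M$. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, $k$, $L$ and $B$, such that
\[
R(\hat f)-\inf_{f\in\cH_k}R(f)\le C_\delta\left[\Big(\frac{\log^{D-1}N}{N}\Big)^{\frac{2r}{2r+1}}+\Big(\frac{\log^{D-1}M}{M}\Big)^{2r}\right]
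\]
with probability at least $1-\delta-6/M-3e^{-N\lambda}$ over the sample and the hash vectors.
\end{theorem}

Note that $N\lambda\ge N^{1/(2r+1)}$. The inputs may have atoms, lie on a manifold, or have an unbounded density. If they have a bounded density, hashing is unnecessary.

\begin{theorem}\label{thm:eof}
Suppose that Condition \ref{cond} and Assumptions \ref{A1}--\ref{A2} hold, and that $\mu$ has a bounded density. Let $z$ be the EOF map and let $\lambda=\rho_N+\epsilon_M$. With probability at least $1-3e^{-N\lambda}$,
\[
R(\hat f)-\inf_{f\in\cH_k}R(f)\le C(\rho_N+\epsilon_M),
\]
where $C$ also depends on the bound for the density.
\end{theorem}

For $r=1$, these theorems improve the power of $N$ in \eqref{eq:old} from $1/2$ to $2/3$ and halve the power of $\log M$. To see that nothing more is possible, define an \emph{$M$-feature method} as follows. It first selects a linear space $\mathcal F\subset L^2$ of dimension at most $M$, using the inputs and independent randomness. It then uses the whole sample, in any measurable way, to return some $\hat f\in\mathcal F$. This includes random features, leverage-score sampling, and Nystr\"om methods whose landmarks are chosen from the inputs.

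\begin{theorem}\label{thm:lower}
Suppose that Condition \ref{cond} holds. Let $L(y,u)=(y-u)^2$, let $\mu$ be uniform, and let $y\in\{-1,1\}$ have conditional mean $f_0(\x)$. For every $M$-feature method there is such an $f_0$, with $\|f_0\|_k\le1$, for which
\[
\Prob\big(R(\hat f)-R(f_0)\ge c(\rho_N+\epsilon_M)\big)\ge1/8 .
\]
\end{theorem}

Hence the least number of features that achieves the minimax rate $\rho_N$ is
\[
M\asymp N\rho_N=N^{\frac1{2r+1}}(\log N)^{\frac{2r(D-1)}{2r+1}} .
\]
With this $M$, hashed EOF regression takes $\cO(N\log^{2D}N)$ operations. The two standard data-independent maps need polynomially more features.

\begin{proposition}\label{prop:fail}
Let $k$ be the Laplace kernel.
\begin{enumerate}
\item For each $M$ there are $\mu$ and $f_0$, with $\|f_0\|_k\le1$, such that the EOF map satisfies $\|a^\T z-f_0\|_\mu^2\ge c/M$ for all $a\in\R^M$.
\item Let $z(\x)=\sqrt{2/M}\,[\cos(w_i^\T\x+\varphi_i)]_{i\le M}$ be random Fourier features, so that the coordinates of $w_i$ are Cauchy with scale $\omega$. Fix $\eta,A>0$. For each $M$ there is $f_0$, with $\|f_0\|_k\le1$, such that with probability tending to one as $M\to\infty$, $\|a^\T z-f_0\|_2^2\ge cM^{-1-2\eta}$ for all $|a|\le M^A$.
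\end{enumerate}
\end{proposition}

For the squared loss with $|y|\le1$, we have $|\hat a|^2\le1/\lambda$. So, as long as $1/\lambda$ is polynomially bounded in $N$, both maps need $M\ge N^{2/3-o(1)}$ to attain $\rho_N$ for all distributions. Hashed EOF needs only $M\asymp N^{1/3}\log^{2(D-1)/3}N$.

\section{Related Literature}\label{sec:lit}

{\bf Tensor Product Regression and Sparse Grids:} The minimax rate $\rho_N$ is due to Lin \cite{Lin00}, for densities bounded above and below. Kalogridis \cite{Kal26} obtains it for full kernel estimators with more general losses. Zhang and Simon \cite{ZS23} come within a logarithmic factor of it using a dense cosine sieve of size about $N\rho_N$, under a density assumption. Hierarchical bases are classical \cite{BG04}, and $\epsilon_M$ is the order of the squared Kolmogorov width of the mixed Sobolev ball in $L^2$ \cite{DTU18}. Theorem \ref{thm:lower} adapts these two known lower bounds to our setting. Theorem \ref{thm:eof} combines localization with a multilevel norm equivalence of the type studied in \cite{GO95}.

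{\bf Random and Data-Dependent Features:} When features are sampled independently of the data, the bounds of \cite{RudiR17,Wang26} for a general target in $\cH_k$ use order $\lambda^{-1}\log N$ features to reach accuracy $\lambda$. For $r=1$ this is $N^{2/3+o(1)}$. Leverage scores reduce the count to the effective dimension times a logarithm \cite{Bach17,RCR15,RudiR17}, and Gaussian sketches of the kernel matrix remove the logarithm \cite{YPW17}. These features are dense and depend on the inputs or their law. Janz, Akhavan and Tsybakov \cite{JAT26} bound effective dimensions over all designs by splitting off a low-rank part, a device that we also use in \eqref{eq:effdim}.

The closest predecessor of Theorem \ref{thm:main} is the work of Maillard and Munos \cite{MM10,MM12}. They form dense Gaussian combinations of multiscale hat functions or wavelets, and they observe that randomization adapts to any input distribution. Their least-squares bound has order $(\log N)/M+M(\log N)/N$, which gives about $N^{-1/2}$ with $\sqrt N$ features.

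{\bf Hashing and Sparse Sketches:} Signed hashing and the separation of heavy from light coordinates go back to \cite{CCF02}; feature hashing is studied in \cite{WDL09}. Hash tables for multiresolution grids are used in neural graphics \cite{MESK22}. Our hash vectors are the columns of the Kane--Nelson matrix \cite{KN14}, also called SparseStack, with three blocks. The union bound that proves their linear independence is standard; see \cite{Calkin97} for the binary case.

Sketches are usually analyzed through subspace embeddings \cite{CNW16} or subspace injections \cite{CEMT25}. For a sketch with $\cO(h)$ rows and an $h$-dimensional subspace, $\cO(\log h)$ nonzeros per column give an embedding \cite{Hei26}. A constant number does not even give an injection \cite{HRT26}; the threshold is $\sqrt{\log h}$ up to $\log\log h$ factors \cite{BBG26}. That route would therefore require a growing number of copies of each feature. Lemma \ref{lem:gram} avoids this by bounding the inverse Gram matrix in expectation, which is enough for a fixed target.

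{\it To our knowledge, Theorem \ref{thm:main} is the first result in which a sparse, data-independent feature map attains the minimax rate for every input distribution with the optimal order of features.}

\section{Conclusion}
The optimal excess risk with $N$ samples and $M$ features is of order $\rho_N+\epsilon_M$. EOF attains it under a bounded density, and hashed EOF attains it for every input distribution with the same order of sparsity. The guarantee for hashed EOF holds for each fixed data distribution; we do not claim that one draw of the hash vectors serves all distributions at once. As in \cite{DTS}, the dimension $D$ is fixed. The best dependence on $D$ and on $\delta$ remains to be determined.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:basis}}
For $l\ge0$, let $U_l$ consist of the functions in $\cH$ whose derivatives of order less than $r$ vanish at all points $i2^{-l}$. It is the direct sum of the spaces $H_0^r(I)$ over dyadic intervals of length $2^{-l}$. The sum is orthogonal, because $\Gamma$ vanishes on these spaces and the intervals do not overlap. Therefore, for $l\ge1$,
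\[
W_l:=U_{l-1}\ominus U_l=\bigoplus_{|I|=2^{1-l}}W_I .
\]
A continuous function that vanishes at all dyadic points is zero, so $\bigcap_lU_l=\{0\}$ and $\cH=\bigoplus_{l\ge0}W_l$. Since $\cH_k=\cH^{\otimes D}$, the $\psi_j$ form an orthonormal basis.

We have $\dim W_0\le2r$ and $\dim W_I=r$, so $\dim W_l=r2^{l-1}$ for $l\ge1$. There are at most $(n+1)^{D-1}$ vectors $\bl$ with $|\bl|=n$, and $\binom{n-1}{D-1}$ of them have only positive entries. This proves part 1.

For $f\in H_0^r(I)$, Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:poincare}
\|f\|_\infty\le|I|^{r-1/2}\|f^{(r)}\|_2,\qquad \|f\|_2\le|I|^r\|f^{(r)}\|_2 .
\end{equation}
At any point, at most $2r$ univariate basis functions of a given level are nonzero. Taking products proves part 2.

By part 2, $\sum_{j\in J_\bl}\psi_j(\x)^2\le C2^{-(2r-1)|\bl|}$ at every point. Integrating against $\mu$ and using part 1, we bound the left side of \eqref{eq:count} by
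\[
C\sum_{n\ge0}(n+1)^{D-1}\min\big\{2^n,\ 2^{-(2r-1)n}/t\big\}.
\]
If $t\le1$, split the sum at $2^n=t^{-1/(2r)}$; each part is at most $C\nu(t)$. If $t>1$, the sum is at most $C/t\le C\nu(t)$. \qed

\section{Proof of Theorem \ref{thm:hash}}
We begin with the lemma that handles the heavy features.

\begin{lemma}\label{lem:gram}
Let $\pi_1,\dots,\pi_h$ be independent hash vectors with $h\le m/100$. Let $G=[\pi_i^\T\pi_j]$, and let $\cE$ be the event that $G$ is invertible. Then $\Prob(\cE^c)\le2/m$ and $\E[G^{-1}\mathbf 1_\cE]\preceq4I$.
\end{lemma}

\begin{proof}
If $G$ is singular, some $q\ge2$ of the vectors satisfy a linear relation with all coefficients nonzero. Every position used by one of them is then used by at least two. So in each of the three blocks they occupy at most $s=\lfloor q/2\rfloor$ positions. For a given set of $q$ vectors and a given block, this has probability at most
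\[
\binom ms\Big(\frac sm\Big)^q\le e^s\Big(\frac sm\Big)^{q-s}\le\Big(\frac{eq}{2m}\Big)^{q/2}.
\]
The blocks are independent, so
\[
\Prob(\cE^c)\le\sum_{q=2}^h\Big(\frac{eh}q\Big)^q\Big(\frac{eq}{2m}\Big)^{3q/2}
=\sum_{q=2}^h\Big(\frac{e^{5/2}h}{2^{3/2}m}\Big)^q\Big(\frac qm\Big)^{q/2}
\le\sum_{q\ge2}2^{-q}\frac qm\le\frac2m .
\]

Now join $i$ and $j$ by an edge if the supports of $\pi_i$ and $\pi_j$ meet. Let $T_j$ be the size of the component containing $j$. A given tree on $q$ vertices is present with probability at most $(3/m)^{q-1}$, as one sees by revealing the vectors from a root outwards. By Cayley's formula and the inequality $q!\ge q^qe^{1-q}$,
\[
\Prob(T_j\ge q)\le\binom{h-1}{q-1}q^{q-2}\Big(\frac3m\Big)^{q-1}\le\Big(\frac{3eh}m\Big)^{q-1}.
\]
The matrix $3G$ is block diagonal along the components. It has integer entries, and its diagonal entries equal $3$. On $\cE$, the block containing $j$ is positive definite, so its determinant is at least $1$. By Hadamard's inequality, the $(j,j)$ cofactor of this block is at most $3^{T_j-1}$. Cramer's rule gives $(G^{-1})_{jj}\le3^{T_j}$, and hence
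\[
\E[(G^{-1})_{jj}\mathbf 1_\cE]\le3\sum_{q\ge1}\Big(\frac{9e}{100}\Big)^{q-1}\le4 .
\]
Finally, replacing $\pi_j$ by $-\pi_j$ preserves the joint law and the event $\cE$, and it changes the sign of $(G^{-1})_{ij}$ for $i\ne j$. Thus $\E[G^{-1}\mathbf 1_\cE]$ is diagonal.
\end{proof}

To prove the theorem, let $H=\{j:\|g_j\|^2>t\}$, $H'=J\setminus H$, and $\tau=\sum_{j\in H'}\|g_j\|^2$. The hypothesis gives $|H|\le m/100$ and $\tau\le tM/300$. Let $G$ and $\cE$ be as in Lemma \ref{lem:gram} for the vectors $(\pi_j)_{j\in H}$. If $H$ is empty, let $\cE$ be the whole space. Then $\Prob(\cE)\ge1-6/M$. Set $b=0$ outside $\cE$.

Condition on a value of $(\pi_j)_{j\in H}$ for which $\cE$ holds, and write $\E'$ for expectation over the remaining vectors. Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}\{\pi_j:j\in H\}$. Its rank is $p=M-|H|\ge M/2$. The matrix $Q=(M/p)P$ satisfies
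\[
0\preceq Q\preceq2I,\qquad \tr Q=M,\qquad \tr Q^2\le2M .
\]
Define $b=b_1+b_2$, where
\[
b_1=\sum_{j\in H}(G^{-1}\beta_H)_j\,\pi_j,\qquad b_2=Q\sum_{j\in H'}\beta_j\pi_j .
\]
These two vectors are orthogonal. We have $|b_1|^2=\beta_H^\T G^{-1}\beta_H$, so $\E[|b_1|^2\mathbf 1_\cE]\le4|\beta_H|^2$ by Lemma \ref{lem:gram}. By \eqref{eq:iso}, $\E'|b_2|^2=|\beta_{H'}|^2\tr(Q^2)/M\le2|\beta_{H'}|^2$. This proves the first inequality.

For $j\in H$ we have $b^\T\pi_j=\beta_j$ exactly. Therefore $\sum_j(b^\T\pi_j-\beta_j)g_j=X_1+X_2+X_3$, where, with all indices in $H'$,
\[
X_1=\sum_j(b_1^\T\pi_j)g_j,\quad
X_2=\sum_j(\pi_j^\T Q\pi_j-1)\beta_jg_j,\quad
X_3=\sum_{i<j}(\pi_i^\T Q\pi_j)(\beta_ig_j+\beta_jg_i).
\]
Within each sum, the random scalar coefficients are centered and uncorrelated under $\E'$. For $X_3$, this is because two distinct pairs involve an index that occurs only once. Moreover,
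\[
\E'(b_1^\T\pi_j)^2=\frac{|b_1|^2}M,\qquad |\pi_j^\T Q\pi_j-1|\le1,\qquad
\E'(\pi_i^\T Q\pi_j)^2=\frac{\tr Q^2}{M^2}\le\frac2M .
\]
It follows that
\[
\E'\|X_1\|^2=\frac{|b_1|^2\tau}M,\qquad \E'\|X_2\|^2\le t|\beta|^2,\qquad \E'\|X_3\|^2\le\frac{4|\beta|^2\tau}M .
\]
Integrating over $\cE$ gives
\[
\E\big[\|X_1+X_2+X_3\|^2\mathbf 1_\cE\big]\le3\Big(\frac4{300}+1+\frac4{300}\Big)t|\beta|^2\le4t|\beta|^2,
\]
which is the second inequality. \qed

\section{Proof of Theorem \ref{thm:main}}
We use Talagrand's inequality in the following form, which follows from \cite{Bou02} applied to the linear functionals of norm one. Let $\zeta,\zeta_1,\dots,\zeta_N$ be i.i.d.\ vectors in a Euclidean space, with $|\zeta|\le A$ and $\E\langle\zeta,v\rangle^2\le\sigma^2$ for all unit vectors $v$. For $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:tal}
\Big|\frac1N\sum_{i=1}^N\zeta_i-\E\zeta\Big|\le C\Big(\sqrt{\frac{\E|\zeta|^2}N}+\sigma\sqrt{\frac uN}+\frac{Au}N\Big),
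\end{equation}
where $C$ is absolute.

For a fixed feature map, write $f_a=a^\T z$, $\Sigma=\int zz^\T d\mu$, and $\Sigma_\lambda=\Sigma+\lambda I$.

\begin{lemma}\label{lem:learn}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. Let $z$ be a fixed map with components in $\cH_k$ and $|z(\x)|\le\kappa$, and let $\lambda\ge1/N$. Suppose that, for some $K\ge1$ and $b\in\R^M$,
\begin{equation}\label{eq:three}
|b|^2\le K,\qquad \|f_b-f_0\|_\mu^2\le K\lambda,\qquad \tr(\Sigma\Sigma_\lambda^{-1})\le KN\lambda .
\end{equation}
Then $R(\hat f)-R(f_0)\le C\lambda$ with probability at least $1-3e^{-N\lambda}$, where $C$ also depends on $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: the loss.} Put $\xi=L_y'(f_0(\x))$, which is bounded, and
\[
\Delta(u)=L_y(f_0(\x)+u)-L_y(f_0(\x))-\xi u .
\]
By Assumption \ref{A2}, $\Delta(u)\le C'_Uu^2$ for $|u|\le U$, and $\Delta(u)\ge cu^2$ for $|u|\le1$. Since $\Delta$ is convex and $\Delta(0)=0$, we also have $\Delta(u)\ge c|u|$ for $|u|\ge1$. Thus
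\begin{equation}\label{eq:breg}
\Delta(u)\ge\frac{cu^2}{1+|u|}\qquad(u\in\R).
\end{equation}
For $f\in\cH_k$, we have $0\le R(f_0+sf)-R(f_0)=s\E[\xi f(\x)]+\cO(s^2)$ as $s\to0$. Hence
\begin{equation}\label{eq:foc}
\E[\xi f(\x)]=0\qquad(f\in\cH_k).
\end{equation}

\emph{Step 2: concentration.} The vector $w=\Sigma_\lambda^{-1/2}z(\x)$ satisfies $|w|\le\kappa/\sqrt\lambda$, $\E ww^\T\preceq I$, and $\E|w|^2\le KN\lambda$. Apply \eqref{eq:tal} with $u=N\lambda$ to each of
\[
\zeta=\xi w,\qquad \zeta=wz(\x)^\T,\qquad \zeta=\lambda^{-1/2}(f_b(\x)-f_0(\x))^2,
\]
using the Frobenius norm for the second. In all three cases, $A\le C/\sqrt\lambda$, $\sigma\le C$, and $\E|\zeta|^2\le CN\lambda$. For the second, the bound on $\sigma$ follows from $\E(w^\T Vz(\x))^2\le\kappa^2\E|V^\T w|^2\le\kappa^2\|V\|_F^2$. For the third, use $\|f_b-f_0\|_\infty\le C$ and $N\lambda\ge1$. So, with probability at least $1-3e^{-N\lambda}$, all three deviations are at most $C\sqrt\lambda$. We work on this event.

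Let $\|\cdot\|_N$ be the empirical $L^2$ norm, and put $|v|_\lambda^2=v^\T\Sigma_\lambda v=\|f_v\|_\mu^2+\lambda|v|^2$. Since $\E[\xi w]=0$ by \eqref{eq:foc}, for all $v\in\R^M$ we have
\begin{equation}\label{eq:dev}
\begin{gathered}
\Big|\frac1N\sum_i\xi_if_v(\x_i)\Big|\le C\sqrt\lambda\,|v|_\lambda,\qquad
\big|\|f_v\|_N^2-\|f_v\|_\mu^2\big|\le C\sqrt\lambda\,|v|_\lambda|v|,\\
\|f_b-f_0\|_N^2\le C\lambda .
\end{gathered}
\end{equation}
The second inequality gives $|v|_\lambda^2\le\|f_v\|_N^2+\lambda|v|^2+C\sqrt\lambda|v|_\lambda|v|$, and therefore
\begin{equation}\label{eq:compare}
|v|_\lambda\le C\big(\|f_v\|_N+\sqrt\lambda\,|v|\big).
\end{equation}

\emph{Step 3: the minimizer.} Set $v=\hat a-b$, $T=1+|\hat a|$, and $\eta=\|\hat f-f_0\|_N/\sqrt\lambda$. By \eqref{eq:dev} and \eqref{eq:compare}, $|v|_\lambda\le C\sqrt\lambda(\eta+T)$. Comparing the objective in \eqref{eq:est} at $\hat a$ and at $b$ gives
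\[
\frac1N\sum_i\Delta_i\big((\hat f-f_0)(\x_i)\big)+\lambda|\hat a|^2
\le\frac1N\sum_i\Delta_i\big((f_b-f_0)(\x_i)\big)+\lambda|b|^2-\frac1N\sum_i\xi_if_v(\x_i).
\]
The right side is at most $C\lambda(\eta+T)$. On the left, use \eqref{eq:breg} and $\|\hat f-f_0\|_\infty\le CT$. After dividing by $\lambda$, we obtain
\[
c\,\eta^2/T+(T-1)^2\le C(\eta+T).
\]
Since $C\eta\le c\eta^2/(2T)+C^2T/(2c)$, this implies $c\eta^2/(2T)+(T-1)^2\le C'T$. So $T$ is bounded by a constant, and then so is $\eta$. Consequently, $\|\hat f-f_0\|_\infty\le C$ and
\[
\|\hat f-f_0\|_\mu\le|v|_\lambda+\|f_b-f_0\|_\mu\le C\sqrt\lambda .
\]
By \eqref{eq:foc} and the upper bound on $\Delta$, we conclude that $R(\hat f)-R(f_0)\le C\|\hat f-f_0\|_\mu^2\le C\lambda$.
\end{proof}

It remains to verify \eqref{eq:three} for the map \eqref{eq:hashed}. The function $\nu$ is decreasing, and its definition gives
\begin{equation}\label{eq:nu}
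\nu(\lambda)\le\nu(\rho_N)\le CN\rho_N\le CN\lambda,\qquad
\nu(A\epsilon_M)\le CA^{-\frac1{2r}}M\quad(A\ge1).
\end{equation}

\emph{Approximation.} By \eqref{eq:count} and \eqref{eq:nu}, there is a constant $A$, independent of $\mu$, such that Theorem \ref{thm:hash} applies to $(\psi_j)_{j\in S_n}$ in $L^2(\mu)$ with $t=A\epsilon_M$. Take $\beta_j=\langle f_0,\psi_j\rangle_k$, so that $|\beta|\le B$. Since $n=\lceil2\log_2M\rceil$ and $4r-2\ge2r$, the Cauchy--Schwarz inequality and \eqref{eq:kappa} give
\[
\Big\|f_0-\sum_{j\in S_n}\beta_j\psi_j\Big\|_\infty^2\le CM^{-(4r-2)}\log^{D-1}M\le C\epsilon_M .
\]
As $f_b=\sum_{j\in S_n}(b^\T\pi_j)\psi_j$, the vector $b$ of Theorem \ref{thm:hash} satisfies
\[
\E[|b|^2\mathbf 1_\cE]\le C,\qquad \E[\|f_b-f_0\|_\mu^2\mathbf 1_\cE]\le C\epsilon_M\le C\lambda .
\]

\emph{Effective dimension.} Let $H=\{j\in S_n:\|\psi_j\|_\mu^2>\lambda\}$. The matrix $\Sigma\Sigma_\lambda^{-1}$ is dominated both by $I$ and by $\Sigma/\lambda$. Compute its trace using the first bound on $\operatorname{span}\{\pi_j:j\in H\}$ and the second on the orthogonal complement. This gives
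\begin{equation}\label{eq:effdim}
\tr(\Sigma\Sigma_\lambda^{-1})\le|H|+\frac1\lambda\int\Big|\sum_{j\in S_n\setminus H}\psi_j(\x)\pi_j\Big|^2d\mu(\x).
\end{equation}
By \eqref{eq:iso}, the right side has expectation $\sum_{j\in S_n}\min\{1,\|\psi_j\|_\mu^2/\lambda\}$. This is at most $CN\lambda$ by \eqref{eq:count} and \eqref{eq:nu}.

Three applications of Markov's inequality show that \eqref{eq:three} holds with $K=C/\delta$, with probability at least $1-\delta-6/M$ over the hash vectors. These vectors are independent of the sample. Conditioning on them and applying Lemma \ref{lem:learn} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:eof}}
The proof in \cite{DTS} approximates $f_0$ by its projection in $\cH_k$. We use its projection in $L^2$, which the next lemma shows to be bounded in $\cH_k$.

\begin{lemma}\label{lem:riesz}
There are functions $\theta_j$, orthonormal in $L^2([0,1]^D)$, such that $\operatorname{span}\{\theta_j:j\in S_n\}=\operatorname{span}\{\psi_j:j\in S_n\}$ for all $n$. Every $f\in\cH_k$ has an expansion $f=\sum_j\gamma_j\theta_j$, and
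\[
\|f\|_k^2\asymp\sum_\bl4^{r|\bl|}\sum_{j\in J_\bl}\gamma_j^2 .
\]
\end{lemma}

\begin{proof}
First let $D=1$. Put $V_l=W_0\oplus\dots\oplus W_l=U_l^\perp$. Let $P_l$ and $Q_l$ be the orthogonal projections onto $V_l$ in $\cH$ and in $L^2$, respectively, with $P_{-1}=Q_{-1}=0$. We claim that
\begin{equation}\label{eq:inverse}
\|v^{(s)}\|_2\le C2^{sl}\|v\|_2\qquad(v\in V_l,\ 0\le s\le r).
\end{equation}
On a dyadic interval $I$ of length $h=2^{-l}$, the function $v$ is orthogonal to $H_0^r(I)$. It is therefore a weak solution of $\sum_s(-1)^s(\alpha_sv^{(s)})^{(s)}=0$. Since $\alpha_s\in C^s$ and $\alpha_r>0$, it lies in $H^{2r}(I)$ and satisfies $|v^{(2r)}|\le C\sum_{s<2r}|v^{(s)}|$ there. With norms taken in $L^2(I)$, the scaled inequality for intermediate derivatives reads
\[
h^s\|v^{(s)}\|\le C\big(\|v\|+h^{2r}\|v^{(2r)}\|\big)\qquad(s<2r).
\]
These two facts give $h^{2r}\|v^{(2r)}\|\le Ch(\|v\|+h^{2r}\|v^{(2r)}\|)$. For small $h$, the last term can be absorbed, and summing over $I$ yields \eqref{eq:inverse}. For the finitely many other $l$, it holds because $V_l$ is finite-dimensional.

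Apply the inequality $\sum_i|g(i2^{-l})|^2\le C(2^l\|g\|_2^2+2^{-l}\|g'\|_2^2)$ to $g=v^{(s)}$. By \eqref{eq:inverse},
\[
\sum_i|v^{(s)}(i2^{-l})|^2\le C2^{(2s+1)l}\|v\|_2^2\qquad(s<r).
\]
For $q\le l$, let $\tilde v$ be the piecewise polynomial Hermite interpolant of $v$, of degree $2r-1$, on the grid $\{i2^{-q}\}$. Then $\tilde v-v\in U_q$, so $\tilde v\in\cH$ and $P_qv=P_q\tilde v$. By scaling, and because this grid is contained in the finer one,
\begin{equation}\label{eq:decay}
\|P_qv\|_\cH^2\le\|\tilde v\|_\cH^2\le C\sum_{s<r}2^{(2r-1-2s)q}\sum_i|v^{(s)}(i2^{-q})|^2\le C2^{-(l-q)}4^{rl}\|v\|_2^2 .
\end{equation}

Now let $f\in\bigcup_lV_l$, and put $w_l=(P_l-P_{l-1})f$ and $v_l=(Q_l-Q_{l-1})f$. By \eqref{eq:poincare}, $\|w_q\|_2\le C2^{-rq}\|w_q\|_\cH$; for $q=0$ this is immediate. Also $\|v_l\|_2\le\|f-Q_{l-1}f\|_2\le\|f-P_{l-1}f\|_2$. Hence
\[
2^{rl}\|v_l\|_2\le C\sum_{q\ge l}2^{-r(q-l)}\|w_q\|_\cH .
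\]
Conversely, $w_q=(P_q-P_{q-1})\sum_{l\ge q}v_l$, so \eqref{eq:decay} gives
\[
\|w_q\|_\cH\le C\sum_{l\ge q}2^{-(l-q)/2}\,2^{rl}\|v_l\|_2 .
\]
Young's convolution inequality now yields $\|f\|_\cH^2=\sum_q\|w_q\|_\cH^2\asymp\sum_l4^{rl}\|v_l\|_2^2$.

The range of $Q_l-Q_{l-1}$ has dimension $\dim W_l$. Choose an $L^2$-orthonormal basis $(\theta_j)_{j\in J_l}$ of it. By the norm equivalence and the density of $\bigcup_lV_l$, the map $\psi_j\mapsto2^{-rl}\theta_j$, $j\in J_l$, extends to an isomorphism of $\cH$. Its $D$-th tensor power is an isomorphism of $\cH_k$, which gives the expansion and the norm equivalence for the tensor products of the $\theta_j$. Both spans in the statement equal $\sum_{|\bl|\le n}V_{l_1}\otimes\dots\otimes V_{l_D}$.
\end{proof}

To prove the theorem, let $n\ge-1$ be the largest integer with $|S_n|\le M$, where $S_{-1}=\emptyset$. Part 1 of Theorem \ref{thm:basis} gives $4^{-rn}\le C\epsilon_M$. Write $f_0=\sum_j\gamma_j\theta_j$ and $g=\sum_{j\in S_n}\gamma_j\theta_j$. By Lemma \ref{lem:riesz} and the bound on the density, $g=f_b$ for some $b\in\R^M$, with
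\[
|b|=\|g\|_k\le C,\qquad \|g-f_0\|_\mu^2\le C\|g-f_0\|_2^2\le C4^{-rn}\le C\lambda .
\]
The argument for \eqref{eq:effdim}, with coordinate vectors in place of the $\pi_j$, gives
\[
\tr(\Sigma\Sigma_\lambda^{-1})\le\sum_{j\le M}\min\{1,\|\psi_j\|_\mu^2/\lambda\}\le CN\lambda .
\]
Since $|z(\x)|\le\kappa$, Lemma \ref{lem:learn} applies. \qed

\section{Proof of Theorem \ref{thm:lower}}
For $n\ge D$, put $s_n=|S_n|$ and $\gamma_n^2=c_04^{-rn}/s_n$. For independent uniform signs $\sigma_j$, let
\[
f_\sigma=\gamma_n\sum_{j\in S_n}\sigma_j\theta_j .
\]
By Lemma \ref{lem:riesz}, we can fix $c_0$ so that $\|f_\sigma\|_k\le1$ and $\|f_\sigma\|_\infty\le1/2$ for all $n$ and $\sigma$. When $f_0=f_\sigma$, the excess risk is $\|\hat f-f_\sigma\|_2^2$.

\emph{The term $\epsilon_M$.} Take the smallest $n\ge D$ with $s_n\ge2M$. Then $4^{-rn}\ge c\epsilon_M$. The space $\mathcal F$ is independent of $\sigma$, so its $L^2$ projection $P$ satisfies
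\[
\E\|Pf_\sigma\|_2^2=\gamma_n^2\,\E\sum_{j\in S_n}\|P\theta_j\|_2^2\le M\gamma_n^2\le s_n\gamma_n^2/2 .
\]
By Markov's inequality, $\|Pf_\sigma\|_2^2\le\frac34s_n\gamma_n^2$ with probability at least $1/3$. On this event, $\|\hat f-f_\sigma\|_2^2\ge s_n\gamma_n^2/4\ge c\epsilon_M$.

\emph{The term $\rho_N$.} We use Assouad's argument. Take the smallest $n\ge D$ with $N\gamma_n^2\le1/16$. Either $n=D$ or $2^{(2r+1)n}n^{D-1}\asymp N$, so $4^{-rn}\ge c\rho_N$. Suppose that $\sigma$ and $\sigma'$ differ in one sign. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$ divergence, the divergence between the two sample laws is at most
\[
N\int\frac{(f_\sigma-f_{\sigma'})^2}{1-f_{\sigma'}^2}\,d\x\le\frac{16}3N\gamma_n^2\le\frac13 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the sign of $\int\hat f\theta_j$, with ties broken arbitrarily, differs from $\sigma_j$ with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. On this event, Bessel's inequality gives $\|\hat f-f_\sigma\|_2^2\ge s_n\gamma_n^2/8\ge c\rho_N$.

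Use the construction that corresponds to the larger of $\epsilon_M$ and $\rho_N$. The probability bound holds on average over $\sigma$, and hence for some fixed $\sigma$. \qed

\section{Proof of Proposition \ref{prop:fail}}
For the Laplace kernel, $\cH$ contains the constants. So a function $g$ of $x_1$ alone satisfies $\|g\|_k\le C\|g\|_{H^1(0,1)}$.

\emph{Part 1.} The first $M$ features lie in $S_n$ for some $n$ with $h:=2^{-n}\ge c/M$. On the segment $\{(u,\frac12,\dots,\frac12):0\le u\le h\}$, each of them is a combination of $e^{\omega u}$ and $e^{-\omega u}$. Let $\mu$ be uniform on the three points of this segment with $u=h/4,\,h/2,\,3h/4$. Choose a unit vector $v\in\R^3$ orthogonal to the values of both exponentials at these points. Let $g$ be the piecewise linear interpolant that takes the values $v$ at these points and vanishes at $0$ and on $[h,1]$. Then $\|g\|_{H^1}^2\le C/h$, so $f_0(\x)=c\sqrt h\,g(x_1)$ has $\|f_0\|_k\le1$. This function is orthogonal in $L^2(\mu)$ to all $M$ features, and $\|f_0\|_\mu^2=c^2h/3$.

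\emph{Part 2.} Let $\Omega=M^{1/2+\eta}$, fix a nonzero $\chi\in C_c^\infty(0,1)$, and put $g(\x)=\chi(x_1)\cos(\Omega x_1)$. For large $M$, $\|g\|_2\asymp1$, and $f_0=cg/\Omega$ has $\|f_0\|_k\le1$. The Cauchy density is $\cO(\Omega^{-2})$ within distance $M^\eta$ of $\pm\Omega$. So the probability that the first coordinate of some $w_i$ falls there is $\cO(M^{1+\eta}\Omega^{-2})=\cO(M^{-\eta})$. Outside this event, $p$ integrations by parts in $x_1$ give
\[
\Big|\int g\,a^\T z\,d\x\Big|\le C_pM^{A-p\eta}\qquad\text{for all }|a|\le M^A .
\]
For large $p$ this is $o(1/\Omega)$, whereas $\int gf_0\,d\x\ge c/\Omega$. The Cauchy--Schwarz inequality gives $\|a^\T z-f_0\|_2\ge c/\Omega$. \qed

\end{document}
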